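\documentclass[11pt]{elsarticle}

\usepackage{amsmath,amsfonts,amssymb,bm,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\bS}{\bm\Sigma}
\newcommand{\bG}{\bm\Gamma}
\DeclareMathOperator{\Tr}{tr}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\biboptions{authoryear}

\begin{document}

\begin{frontmatter}

\title{Normal Approximation of the Spatial Concordance Correlation Coefficient for Arbitrary Sampling Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this work we study the maximum likelihood estimator of the spatial concordance correlation coefficient of a bivariate Gaussian process with a separable Wendland covariance function. This estimator is known to be asymptotically normal on an expanding lattice. We show that at lag zero no assumption on the sampling design is needed. For any $n$ distinct sites, in any dimension, and with the range estimated over $(0,\infty)$, its law is within $C(\log n)^2/n$ in total variation of the law it would have for $n$ independent pairs. The constant depends only on the Wendland exponent. This gives an Edgeworth expansion and confidence intervals that are valid uniformly over all designs and parameter values. With the range in a compact interval, the same holds for the Mat\'ern, Cauchy and Gaussian models. At nonzero lags we prove a Berry--Esseen bound, and a necessary and sufficient condition for asymptotic normality, for irregular increasing domain designs. In dimension $d\le3$, and for exponents larger than $d+5/2$, these two results require no separation between the sites.
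\end{abstract}

\end{frontmatter}

\section{Introduction}

Agreement between two continuous measurements is commonly summarized by the concordance correlation coefficient of \cite{Lin:1989}, whose sampling theory assumes independent pairs. For georeferenced data, \cite{Vallejos:2020} introduced a spatial concordance correlation coefficient (SCCC) that depends on a spatial lag. Their main theorem states that its maximum likelihood (ML) estimator is asymptotically normal for a zero-mean Gaussian process with a separable Wendland covariance function. Their proof applies the theorem of \cite{Mardia:1984} on expanding rectangles of a lattice and gives no rate. This is the result reported for the SCCC in the recent review of \cite{Vallejos:2026}.

Related work has mostly treated one asymptotic framework at a time. For increasing domains, \cite{Bevilacqua:2015} studied the colocated correlation of a bivariate field, \cite{Bachoc:2014} considered perturbed lattices, and \cite{Furrer:2023} considered generalized Wendland models. \cite{Chu:2023} studied mixed domain asymptotics. For fixed domains, \cite{Wang:2011}, \cite{Kaufman:2013} and \cite{Bevilacqua:2019} obtained the limit law of the estimated microergodic parameter of univariate Mat\'ern and Wendland fields in dimension at most three. \cite{Castruccio:2026} recently unified much of this univariate theory for spectral densities with a power-law expansion. The result closest to ours is due to \cite{Velandia:2017}. They proved asymptotic normality of the ML estimators of the colocated correlation and the other microergodic parameters, for the bivariate exponential model on an interval of the line and a bounded parameter set.

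In this paper, we replace the limit theorem of \cite{Vallejos:2020} by finite-sample bounds. At lag zero they hold for every design, including those on which the range cannot be estimated consistently, and they are accurate to second order (Theorem \ref{thm:zero}). At nonzero lags we identify the effective sample size and the lags at which normality holds, under explicit conditions on the sites (Theorem \ref{thm:lag}). Theorem \ref{thm:zero} follows from a result for general separable models (Theorem \ref{thm:general}), whose proof uses an invariance and a covering number in place of an expansion of the likelihood. We close with a discussion and some open problems. The proofs are collected in the Appendix.

\section{Preliminaries and Notation}

Let $(X(\bm s),Y(\bm s))^\top$, $\bm s\in\R^d$, be a zero-mean Gaussian process with covariance function
\begin{equation}\label{eq:model}
\bm C(\bm h)=R(\|\bm h\|/b_0)\,\bS,\qquad R(t)=\{1+(\nu+1)t\}(1-t)_+^{\nu+1}.
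\end{equation}
Here $\bS$ is a positive definite $2\times2$ matrix with variances $\sigma_1^2,\sigma_2^2$ and correlation $\rho_{12}$, and $b_0>0$ is the true range. The exponent $\nu$ is known and satisfies $\nu\ge(d+3)/2$, which is exactly the condition for \eqref{eq:model} to be a covariance function.

The process is observed at distinct sites $\bm s_1,\dots,\bm s_n$. The data form an $n\times2$ matrix $\bm Z$ whose stacked columns have covariance $\bS\otimes\bG_0$, where
$$\bG(b)=\left[R(\|\bm s_i-\bm s_j\|/b)\right]_{i,j=1}^n,\qquad \bG_0=\bG(b_0).$$
The likelihood is maximized over all positive definite $\bS$ and all $b\in B$. The interval $B$ contains $b_0$ and is closed relative to $(0,\infty)$, so $B=(0,\infty)$ is allowed. Thus $\wh\bG=\bG(\wh b)$ maximizes the profile likelihood
\begin{equation}\label{eq:profile}
(\det\bG)^{-1}\det(\bm Z^\top\bG^{-1}\bm Z)^{-n/2},\qquad\text{and}\qquad \wh\bS=n^{-1}\bm Z^\top\wh\bG^{-1}\bm Z .
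\end{equation}
Ties are broken by a measurable rule that depends only on the set of maximizers. Multiplying $\bm Z$ on the right by an invertible matrix changes the profile likelihood by a constant factor. Hence $\wh b$ depends only on the column space of $\bm Z$. This invariance is well known \citep{McCullagh:2008,Hoff:2016}.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms of a matrix, $\preceq$ for the positive semidefinite order, and $d_{TV}$ for the total variation distance. The standard normal distribution function and density are $\Phi$ and $\phi$. The law of $T$ is $\mathcal L(T)$, and
$$d_K(T)=\sup_x|\Prob(T\le x)-\Phi(x)|.$$
The positive constants $c$ and $C$ may change from line to line.

\section{The Spatial Concordance Coefficient and its Variance}\label{sec:prop}

\begin{definition}[\citealp{Vallejos:2020}]
The SCCC of model \eqref{eq:model} is
$$\rho^c(\bm h)=\eta\,R(\|\bm h\|/b_0),\qquad \eta=\eta(\bS)=\frac{2\rho_{12}\sigma_1\sigma_2}{\sigma_1^2+\sigma_2^2}.$$
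Its ML estimator is $\wh\rho^c(\bm h)=\wh\eta\,R(\|\bm h\|/\wh b)$, where $\wh\eta=\eta(\wh\bS)$.
\end{definition}

In particular, $\eta=\rho^c(\bm 0)$ is Lin's coefficient. Let $\tau=\tau(\bS)=2(\det\bS)^{1/2}/\Tr\bS$ and $w(b)=R(\|\bm h\|/b)$. We will use three properties.

\begin{itemize}
\item[1.] Both $\eta$ and $\tau$ depend only on $\bS/\Tr\bS$, and $\eta^2+\tau^2=4\sigma_1^2\sigma_2^2/(\Tr\bS)^2\le1$.

\item[2.] For $|r|<1$, the matrix $\bm H_r=\bS^{1/2}\left(\begin{smallmatrix}-r&1\\1&-r\end{smallmatrix}\right)\bS^{1/2}$ has trace $(\eta-r)\Tr\bS$ and determinant $-(1-r^2)\det\bS$. If $\bS_*=\bS^{1/2}\bm W\bS^{1/2}$, then
$$\{\eta(\bS_*)-r\}\Tr\bS_*=\Tr(\bm H_r\bm W).$$

\item[3.] Let $\bm B=\bG_0^{-1}\bG'(b_0)$ and $J_n=\Tr(\bm B^2)-(\Tr\bm B)^2/n$. Write $\rho^c(\bm h)=g(\bm\theta)$ with $\bm\theta=(\sigma_1^2,\sigma_2^2,\rho_{12},b_0)^\top$, and let $\bm F_n$ be the Fisher information matrix. If $J_n>0$, then $\nabla g^\top\bm F_n^{-1}\nabla g$ equals
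\begin{equation}\label{eq:var}
v_n(\bm h)=w(b_0)^2\,\frac{\tau^2(1-\eta^2)}{n}+\frac{\eta^2w'(b_0)^2}{J_n}.
\end{equation}
To see this, perturb $\bS$ in the direction $\bS^{1/2}(\bm\Delta+a\bm I)\bS^{1/2}$, with $\Tr\bm\Delta=0$, and $b_0$ in the direction $\beta$. The quadratic form of $\bm F_n$ is
$$\tfrac n2\|\bm\Delta\|_F^2+n(a+\beta\Tr\bm B/n)^2+J_n\beta^2 .$$
By property 2, the differential of $g$ is $w(b_0)\Tr(\bm H_\eta\bm\Delta)/\Tr\bS+\eta w'(b_0)\beta$, where $\bm H_\eta$ is traceless and $\|\bm H_\eta\|_F^2=2(1-\eta^2)\det\bS$. This gives \eqref{eq:var}.
\end{itemize}

At lag zero we put $v_n(\bm 0)=\tau^2(1-\eta^2)/n$ even if $J_n=0$. The statistic in the theorem of \cite{Vallejos:2020} is
$$T_n(\bm h)=\frac{\wh\rho^c(\bm h)-\rho^c(\bm h)}{v_n(\bm h)^{1/2}}.$$

\section{Inference}

We begin with lag zero. Let $\wt\bS$ be the ML estimator of $\bS$ from $n$ independent $\mathcal N(\bm 0,\bS)$ pairs. Let $\wh\tau=\tau(\wh\bS)$ and $\vartheta=\eta\tau/(1-\eta^2)^{1/2}$, so that $|\vartheta|\le1$.

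\begin{theorem}\label{thm:zero}
Let $d\ge1$ and $\nu\ge(d+3)/2$. Consider any $n\ge9$ distinct sites in $\R^d$, and any $\bS$, $b_0$ and $B$. The ML estimator exists almost surely, and the following hold with $\epsilon_n=C(\log n)^2/n$, where $C$ depends only on $\nu$.
\begin{enumerate}
\item[(i)] $d_{TV}\left\{\mathcal L\big(\wh b,\ \wh\bS/\Tr\wh\bS\big),\ \mathcal L(\wh b)\otimes\mathcal L\big(\wt\bS/\Tr\wt\bS\big)\right\}\le\epsilon_n$.
\item[(ii)] $\displaystyle\sup_x\left|\Prob\{T_n(\bm 0)\le x\}-\Phi(x)-\frac{\vartheta x^2\phi(x)}{\sqrt n}\right|\le\epsilon_n$.
\item[(iii)] $\displaystyle d_K\left(\frac{\sqrt{n-1}\,(\wh\eta-\eta)}{\wh\tau\sqrt{1-\eta^2}}\right)\le\epsilon_n$.
\item[(iv)] $\Prob(\wh\eta\le\eta)=1/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

By (ii), $T_n(\bm 0)$ is asymptotically normal along every sequence of designs. The rate is $n^{-1/2}$, and this order is exact whenever $\eta\ne0$. By (iii), for $z>0$ the interval
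\begin{equation}\label{eq:ci}
\left\{r:\ (n-1)(\wh\eta-r)^2\le z^2\,\wh\tau^2(1-r^2)\right\}
\end{equation}
covers $\eta$ with probability within $2\epsilon_n$ of $2\Phi(z)-1$. The bound in (iii) is optimal up to the logarithms, because for $B=\{b_0\}$ the statistic has Student's distribution with $n-1$ degrees of freedom.

At a nonzero lag the range enters the coefficient, so the design must carry information about it. Partition $\R^d$ into the half-open unit cubes of the integer grid, and let $N\le n$ be the number of cubes that contain a site. For a fixed $\varepsilon\in(0,1)$, consider the following conditions.
\begin{enumerate}
\item[(C1)] At least $\varepsilon N$ cubes contain a site that has another site within distance $(1-\varepsilon)b_0$.
\item[(C2)] Distinct sites are at least $\varepsilon$ apart. In this case put $\alpha=1$.
\item[(C3)] $d\le3$ and $\nu>d+5/2$. In this case fix $\alpha\in(0,1]$ with $\alpha<\nu-d-5/2$.
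\end{enumerate}

\begin{theorem}\label{thm:lag}
Let $B$ be compact with $b_0$ in its interior. Assume (C1) and either (C2) or (C3). The constants $c$ and $C$ below depend only on $d,\nu,B,b_0,\varepsilon$ and $\alpha$.
\begin{enumerate}
\item[(i)] $cN\le J_n\le CN$.
\item[(ii)] If $N\ge2$ and $\|\bm h\|<b_0$, then
$$d_K\{T_n(\bm h)\}\le C\left\{\frac{\log N}{N^{\alpha/2}}+\frac{1}{(b_0-\|\bm h\|)\sqrt N}\right\}.$$
\item[(iii)] Fix $\bS$ with $\eta\ne0$. Along any sequence of such designs with $n\to\infty$, and for any lags with $\varepsilon\le\|\bm h_n\|<b_0$,
$$T_n(\bm h_n)\xrightarrow{D}\mathcal N(0,1)\quad\text{if and only if}\quad(b_0-\|\bm h_n\|)\sqrt N\to\infty .$$
\item[(iv)] Fix $\bS$ with $\eta\neq0$ and a lag with $0<\|\bm h\|<b_0$. There is $c'>0$, independent of the design, such that every estimator of $\rho^c(\bm h)$ errs by at least $c'/\sqrt N$ with probability at least $1/4$, either at $\bm\theta$ or at a parameter within $O(N^{-1/2})$ of it.
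\end{enumerate}
\end{theorem}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

The statistic of \cite{Vallejos:2020} is defined only if $\|\bm h\|<b_0$, since otherwise $\nabla g=\bm 0$, and only if the lattice spacing is less than $b_0$, since otherwise $\bm F_n$ is singular. Rectangles of such a lattice satisfy (C1) and (C2), with $N$ of order $n$. For compact $B$, part (ii) therefore contains their theorem for every admissible $\nu$, and adds the rate $(\log n)/\sqrt n$. Under (C3) the sites may cluster arbitrarily and $n$ may be arbitrarily large relative to $N$. For $\eta\neq0$ and a fixed lag with $0<\|\bm h\|<b_0$, normality then holds exactly when $N\to\infty$, however slowly.

\section{A General Approach}

Theorem \ref{thm:zero} uses the Wendland function only through a covering number. For positive definite matrices, Hilbert's projective distance is
$$d_H(\bm A,\bm A_*)=\log\frac{\lambda_{\max}(\bm A_*^{-1}\bm A)}{\lambda_{\min}(\bm A_*^{-1}\bm A)} .$$
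It is a pseudometric. It is unchanged by rescaling either matrix, by inverting both, and by a common congruence. It does not increase when both quadratic forms are restricted to a subspace.

\begin{definition}
A family $\mathcal G$ of positive definite $n\times n$ matrices has complexity $K\ge1$ at $\bG_0\in\mathcal G$ if, for every $r\ge1$, the set $\{\bG\in\mathcal G:d_H(\bG,\bG_0)\le r\}$ can be covered by at most $(nr)^K$ sets of $d_H$-diameter at most $1/n$.
\end{definition}

\begin{theorem}\label{thm:general}
Let $n\ge9$, let $\bm Z$ be zero-mean Gaussian with covariance $\bS\otimes\bG_0$, and let $\mathcal G$ have complexity $K$ at $\bG_0$. Suppose that $\wh\bG$ is a measurable function of the column space of $\bm Z$ that almost surely maximizes the profile likelihood \eqref{eq:profile} over $\mathcal G$. Then conclusions (i)--(iv) of Theorem \ref{thm:zero} hold with $\wh\bG$ in place of $\wh b$ and with
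$$\epsilon_n=CK^2(\log n)^2/n,$$
where $C$ is an absolute constant.
\end{theorem}

\begin{proposition}\label{prop:complexity}
For any $n\ge2$ distinct sites in $\R^d$, the correlation matrices of the following models have a complexity $K$ that does not depend on $n$, on the sites, or on the true parameter.
\begin{enumerate}
\item[(a)] The Wendland model \eqref{eq:model}, with $b\in(0,\infty)$.
\item[(b)] Any nonconstant Gaussian scale mixture $\int_{[0,\infty)}\exp(-u\|\bm h\|^2/b^2)\,dF(u)$, with $b$ in a compact subinterval of $(0,\infty)$.
\item[(c)] The Mat\'ern model with unknown range and smoothness in a compact rectangle of $(0,\infty)^2$.
\end{enumerate}
\end{proposition}
\begin{proof}[Proofs]
Both results are proved in the Appendix.
\end{proof}

Class (b) includes the Mat\'ern, powered exponential, Cauchy and Gaussian models. Since $\rho_{12}$ is a function of $\bS/\Tr\bS$, the limit law that \cite{Velandia:2017} obtained for $\wh\rho_{12}$ holds for all these models, in every dimension and for every sequence of designs.

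\section{Discussion}

We have shown that, in the separable models considered here, inference on the colocated concordance does not require a choice between increasing, mixed and fixed domain asymptotics. Estimating the spatial correlation can change the overall scale of $\wh\bS$ by a factor that does not tend to one. However, it changes $\wh\bS/\Tr\wh\bS$ only by a term of order $(\log n)/n$. This term has no preferred direction, so its effect on the distribution is of second order. As a result, the interval \eqref{eq:ci} can be computed from $\wh\bS$ and $n$ alone.

The decay of the SCCC with the lag behaves differently. Under the conditions of Theorem \ref{thm:lag}, the two terms of \eqref{eq:var} have orders $1/n$ and $1/N$. For two images that follow the model under (C3), a higher resolution improves the estimate of $\rho^c(\bm 0)$ at the usual rate, whereas consistent estimation at nonzero lags requires a growing field of view.

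\section{Future Work}

Some questions are not settled here. We do not know whether the logarithms in our bounds can be removed. At nonzero lags, Theorem \ref{thm:lag} uses a compact interval for the range, and it does not cover unseparated sites when $\nu\le d+5/2$ or $d\ge4$. Finally, like the theorem they extend, our results concern a zero-mean separable model. With unequal means the SCCC depends on the scale of $\bS$, and with unequal ranges the invariance of \eqref{eq:profile} is lost. Both cases need further arguments.

\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand\theequation{A.\arabic{equation}}

\section*{Known Results}

\noindent{\bf Spectral bounds} \citep{Zastavnyi:2006,Chernih:2014}. The function $R(\|\bm x\|)$ is the generalized Wendland function with smoothness index one and shape $\nu$. It is positive definite on $\R^d$ if and only if $\nu\ge(d+3)/2$. In that case its spectral density $f$ satisfies
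\begin{equation}\label{eq:spec}
c(1+\|\bm\omega\|)^{-d-3}\le f(\bm\omega)\le C(1+\|\bm\omega\|)^{-d-3},\qquad\bm\omega\in\R^d .
\end{equation}
Since $\bm a^\top\bG(b)\bm a=\int|\sum_ja_je^{i\bm\omega^\top\bm s_j}|^2\,b^df(b\bm\omega)\,d\bm\omega$, the matrix $\bG(b)$ is positive definite and
\begin{equation}\label{eq:compare}
c\,\bG(b_*)\preceq\bG(b)\preceq C\,\bG(b_*).
\end{equation}
The constants depend only on $d$, $\nu$ and an upper bound for $|\log(b/b_*)|$.

\medskip
\noindent{\bf Hanson--Wright inequality} \citep{Rudelson:2013}. Let $\bm E$ be an $n\times2$ matrix of independent standard normal variables, and let $\bm Q$ be symmetric. Applying the inequality to each entry shows that, with probability at least $1-Ce^{-x}$,
\begin{equation}\label{eq:hw}
\|\bm E^\top\bm Q\bm E-(\Tr\bm Q)\bm I\|\le C(\|\bm Q\|_F\sqrt x+\|\bm Q\|x).
\end{equation}

\medskip
\noindent{\bf Wishart matrices} \citep{Muirhead:1982,Cacoullos:1965}. The matrix $\bm S=\bm E^\top\bm E$ has the Wishart law $\mathcal W_n(\bm I)$. It is independent of $\bm U=\bm E\bm S^{-1/2}$, which is a uniformly distributed orthonormal frame. If $\mathsf t_k$ denotes a Student variable with $k$ degrees of freedom, then $d_K(\mathsf t_k)\le C/k$, and
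\begin{equation}\label{eq:student}
\frac{\sqrt{n-1}\,S_{12}}{\sqrt{\det\bm S}}\sim\mathsf t_{n-1},\qquad
\frac{\sqrt n}{2}\left(\sqrt{\frac{S_{11}}{S_{22}}}-\sqrt{\frac{S_{22}}{S_{11}}}\right)\sim\mathsf t_n .
\end{equation}

\section*{Proof of Theorem \ref{thm:general}}

All constants in this proof are absolute. Write $\bm Z=\bG_0^{1/2}\bm E\bS^{1/2}$. Let $\mathcal A=\{\bG_0^{-1/2}\bG\bG_0^{-1/2}:\bG\in\mathcal G\}$, and let $\wh{\bm A}\in\mathcal A$ correspond to $\wh\bG$. The profile likelihood divided by its value at $\bG_0$ is
$$L(\bm A)=(\det\bm A)^{-1}\det(\bm U^\top\bm A^{-1}\bm U)^{-n/2},$$
so $L(\wh{\bm A})\ge1$. The function $L$ is scale invariant. After rescaling so that $\bm A_*\preceq\bm A\preceq e^{d_H(\bm A,\bm A_*)}\bm A_*$, its two factors move in opposite directions. Hence
\begin{equation}\label{eq:lip}
|\log L(\bm A)-\log L(\bm A_*)|\le n\,d_H(\bm A,\bm A_*).
\end{equation}
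If $\bm A$ has eigenvalues $e^{x_1},\dots,e^{x_n}$, define
$$\Psi(y)=\frac12\sum_{i=1}^n\log\cosh\frac{x_i+y}{2},\qquad D(\bm A)=\min_y\Psi(y).$$
Keeping only the two extreme eigenvalues and using $\log\cosh x\ge|x|-\log2$, we get
\begin{equation}\label{eq:dHD}
d_H(\bm A,\bm I)\le4D(\bm A)+3 .
\end{equation}

The first two lemmas follow the classical method of combining Hellinger affinities with a covering \citep{LeCam:1973,Wong:1995}.

\begin{lemma}\label{lem:aff}
For $n\ge9$ and every positive definite $\bm A$, we have $\E\{L(\bm A)^{1/2}\}\le Ce^{-D(\bm A)}$.
\end{lemma}
\begin{proof}
Rescale $\bm A$ so that $\Psi$ is minimal at $0$. Let $p_{\bm A,\bm\Omega}$ be the $\mathcal N(\bm 0,\bm\Omega\otimes\bm A)$ density evaluated at $\bm E$. Then
$$L(\bm A)=\frac{\sup_{\bm\Omega}p_{\bm A,\bm\Omega}}{\sup_{\bm\Omega}p_{\bm I,\bm\Omega}}\le\frac{\sup_{\bm\Omega}p_{\bm A,\bm\Omega}}{p_{\bm I,\bm I}} .$$
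Let $\pi$ be the congruence-invariant measure proportional to $(\det\bm\Omega)^{-3/2}d\bm\Omega$ on positive definite $2\times2$ matrices. We normalize it so that the logarithms $y_1,y_2$ of the eigenvalues have density $\sinh(|y_1-y_2|/2)$. The supremum in the numerator is attained at $\bm E^\top\bm A^{-1}\bm E/n$. A congruence that sends this matrix to $\bm I$ shows that
$$\int p_{\bm A,\bm\Omega}^{1/2}\,d\pi=c_n\sup_{\bm\Omega}p_{\bm A,\bm\Omega}^{1/2},\qquad
c_n=\int_{\R^2}e^{-\frac n4\sum_j(e^{-y_j}+y_j-1)}\sinh\frac{|y_1-y_2|}2\,d\bm y .$$
The constant $c_n$ is finite. Restricting the integral to $|y_j|\le n^{-1/2}$ gives $c_n\ge cn^{-3/2}$.

The Hellinger affinity of $\mathcal N(0,e^x)$ and $\mathcal N(0,1)$ is $\cosh(x/2)^{-1/2}$. Therefore
$$\E\{L(\bm A)^{1/2}\}\le Cn^{3/2}\int_{\R^2}e^{-\Psi(y_1)-\Psi(y_2)}\sinh\frac{|y_1-y_2|}2\,d\bm y .$$
Since $\log\cosh$ is even and convex, $2\Psi(y)\ge\Psi(y)+\Psi(0)\ge n\log\cosh(y/4)$. Thus $\Psi(y)\ge D(\bm A)/2+(n/4)\log\cosh(y/4)$. Moreover,
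$$\sinh(|y_1-y_2|/2)\le C(|y_1|+|y_2|)\cosh^2(y_1/4)\cosh^2(y_2/4),$$
and $n/4-2\ge n/36$. The last integral is therefore at most
$$Ce^{-D(\bm A)}\int_{\R^2}(|y_1|+|y_2|)\{\cosh(y_1/4)\cosh(y_2/4)\}^{-n/36}d\bm y\le Ce^{-D(\bm A)}n^{-3/2},$$
where we used $\log\cosh x\ge c\min(x^2,|x|)$.
\end{proof}

For integers $j\ge0$, let $\mathcal A_j=\{\bm A\in\mathcal A:j\le D(\bm A)<j+1\}$. By \eqref{eq:dHD}, there is a $1/n$-net $\mathcal M_j\subset\mathcal A_j$ with at most $\{n(4j+7)\}^K$ points. By \eqref{eq:lip}, if $L\ge1$ at a point of $\mathcal A_j$, then $L\ge e^{-1}$ at a net point within distance $1/n$ of it. Markov's inequality and Lemma \ref{lem:aff} give, for every integer $t\geq0$,
\begin{equation}\label{eq:peel}
\Prob\{L(\bm A)\ge1\text{ for some }\bm A\in\mathcal A\text{ with }D(\bm A)\ge t\}\le C\sum_{j\ge t}\{n(4j+7)\}^Ke^{-j}.
\end{equation}

\begin{lemma}\label{lem:round}
There is $c_0>0$ such that, if $K\log n\le c_0\sqrt n$, then with probability at least $1-C/n$,
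$$d_H(\bm U^\top\wh{\bm A}^{-1}\bm U,\bm I)\le CK(\log n)/n .$$
\end{lemma}
\begin{proof}
Let $t=\lceil12K\log n\rceil$. By the choice of $c_0$, we may take $t/n$ as small as needed. For $j\ge t$ we have $\{n(4j+7)\}^K\le e^{j/4}$. Indeed, this holds at $j=t$ because $4t+7\le n^2$, and $j^{-1}\log\{n(4j+7)\}$ decreases in $j$. By \eqref{eq:peel}, outside an event of probability $C/n$ there is $\bm A\in\bigcup_{j<t}\mathcal M_j$ with
\begin{equation}\label{eq:near}
d_H(\bm A,\wh{\bm A})\le1/n,\qquad L(\bm A)\ge e^{-1}.
\end{equation}

Consider any point $\bm A$ of this union, rescaled so that $\Psi$ is minimal at $0$. Then $\sum_i\min(x_i^2,|x_i|)\le Ct$. Let $\bm Q$ have the eigenvectors of $\bm A$ and the eigenvalues $\min(e^{-x_i},2)-1$, and put $a=\Tr\bm Q/n$. Then
$$\bm A^{-1}\succeq\bm I+\bm Q,\qquad\|\bm Q\|\le1,\qquad\|\bm Q\|_F^2\le Ct,\qquad|a|\le C\sqrt{t/n}.$$
We have $-x_i\le e^{-x_i}-1$, and the indices with $e^{-x_i}>2$ contribute at most $Ct$ to $\sum_i|x_i|$. Hence
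\begin{equation}\label{eq:logdet}
-\log\det\bm A\le na+Ct .
\end{equation}

The union has at most $te^{t/4}$ points. By \eqref{eq:hw}, outside a further event of probability $C/n$, we have $\|\bm S-n\bm I\|\le C\sqrt{nt}$ and $\|\bm E^\top\bm Q\bm E-na\bm I\|\le Ct$ at all of them. It follows that
$$\bm U^\top\bm Q\bm U=na\bm S^{-1}+O(t/n)=a\bm I+O(t/n).$$
Let $\lambda_1\le\lambda_2$ be the eigenvalues of $\bm U^\top\bm A^{-1}\bm U$. Then $\lambda_1\ge1+a-Ct/n$. Since $a^2\le Ct/n$, this gives $\log\lambda_1\ge a-Ct/n$. At the point that satisfies \eqref{eq:near}, inequality \eqref{eq:logdet} also gives
$$\log(\lambda_1\lambda_2)\le\frac2n(1-\log\det\bm A)\le2a+Ct/n .$$
Subtracting $2\log\lambda_1$, we obtain $\log(\lambda_2/\lambda_1)\le Ct/n$. Replacing $\bm A$ by $\wh{\bm A}$ adds at most $1/n$.
\end{proof}

The next lemma is the usual second moment calculation for a symmetric mixture.

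\begin{lemma}\label{lem:mix}
Let $\bm\Delta$ be a symmetric $2\times2$ matrix with eigenvalues $\pm u$, where $0\le u<1$. Then
$$d_{TV}\left\{\tfrac12\mathcal W_n(\bm I+\bm\Delta)+\tfrac12\mathcal W_n(\bm I-\bm\Delta),\ \mathcal W_n(\bm I)\right\}\le Cnu^2 .$$
\end{lemma}
\begin{proof}
We may assume $nu^2\le1/2$, and it suffices to compare the underlying Gaussian samples. Under $\mathcal N(0,1)$, the product of the likelihood ratios of $\mathcal N(0,1+a)$ and $\mathcal N(0,1+a')$ has mean $(1-aa')^{-1/2}$. The $\chi^2$ divergence of the mixture is thus
$$\tfrac12(1-u^2)^{-n}+\tfrac12(1+u^2)^{-n}-1\le Cn^2u^4 .$$
Its square root bounds the total variation distance.
\end{proof}

We now prove the four conclusions. Define
$$\bm M=\frac{2\,\bm U^\top\wh{\bm A}^{-1}\bm U}{\Tr(\bm U^\top\wh{\bm A}^{-1}\bm U)}=\bm I+\bm\Delta,\qquad\bm W=\bm S^{1/2}\bm M\bm S^{1/2}.$$
Then $\wh\bS$ is a positive multiple of $\bS^{1/2}\bm W\bS^{1/2}$, while $n\wt\bS$ has the law of $\bS^{1/2}\bm S\bS^{1/2}$. The column space $\mathcal U$ of $\bm U$ determines that of $\bm Z$. It therefore determines $\wh{\bm A}$ and the eigenvalues $\pm u$ of $\bm\Delta$.

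For a fixed orthogonal $2\times2$ matrix $\bm O$, the map $(\bm U,\bm S)\mapsto(\bm U\bm O,\bm O^\top\bm S\bm O)$ preserves the joint law and leaves $\mathcal U$ unchanged. So, given $\mathcal U$, the laws of $\bm W$ and of $\bm M^{1/2}\bm S\bm M^{1/2}$ are both invariant under orthogonal conjugation. These matrices have the same eigenvalues, and hence the same conditional law. Given $\bm U$, the second one has law $\mathcal W_n(\bm I+\bm\Delta)$. Conjugation by a rotation through a right angle changes the sign of every traceless symmetric $2\times2$ matrix. Consequently, the law of $\bm W$ given $\mathcal U$ is an average of the mixtures in Lemma \ref{lem:mix}, and
\begin{equation}\label{eq:tv}
d_{TV}\{\mathcal L(\mathcal U,\bm W),\ \mathcal L(\mathcal U)\otimes\mathcal W_n(\bm I)\}\le\E\min(1,Cnu^2)\le CK^2(\log n)^2/n .
\end{equation}
The last step is Lemma \ref{lem:round} if $K\log n\le c_0\sqrt n$, and is trivial otherwise. This proves (i).

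The same rotation changes the sign of $\Tr(\bm H_\eta\bm W)$, and $\bm W$ has a density. By property 2 of Section \ref{sec:prop}, this proves (iv).

By (i), it is enough to prove (ii) and (iii) with $\wt\bS$ in place of $\wh\bS$ and with error $C/n$. The matrix $\bm H_\eta$ is orthogonally conjugate to $\{(1-\eta^2)\det\bS\}^{1/2}\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. By property 2, the statistic in (iii) then has the law of the first variable in \eqref{eq:student}, which proves (iii).

For (ii), let $a_+>0>-a_-$ be the eigenvalues of $\bm H_r$. Property 2 and \eqref{eq:student} give
$$\Prob\{\eta(\wt\bS)\le r\}=\Prob(a_+S_{11}\le a_-S_{22})=\Prob\left\{\mathsf t_n\le\frac{\sqrt n\,(r-\eta)}{\tau\sqrt{1-r^2}}\right\}.$$
Take $r=\eta+xv_n(\bm 0)^{1/2}$ with $|x|\le\sqrt n/4$. Then
$$\frac{1-r^2}{1-\eta^2}=1-\frac{2\vartheta x}{\sqrt n}-\frac{\tau^2x^2}{n}\in\left[\frac7{16},\frac32\right].$$
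The threshold for $\mathsf t_n$ is therefore $x+\vartheta x^2/\sqrt n+O(|x|^3/n)$, and it lies between $x/2$ and $2x$. Taylor's formula for $\Phi$ gives (ii) for these $x$. The remaining $x$ follow by monotonicity of the distribution function. \hfill$\square$

\section*{Proof of Proposition \ref{prop:complexity}}

(a) Let $\delta$ be the smallest distance between two sites. Since $\bG(b)=\bm I$ for $b\le\delta$, we may assume $b,b_0\ge\delta$. We have
\begin{equation}\label{eq:Rprime}
R'(t)=-(\nu+1)(\nu+2)\,t(1-t)_+^\nu .
\end{equation}
Hence $\psi=\log\{(1+R)/(1-R)\}$ satisfies $\psi(t)=-2\log t+O(1)$ on $(0,1]$. Let $\bm s_i,\bm s_j$ be a closest pair, and let $\bm e_i,\bm e_j$ be the corresponding coordinate vectors. Evaluating the quadratic forms at $\bm e_i\pm\bm e_j$ gives
$$d_H\{\bG(b),\bG_0\}\ge|\psi(\delta/b)-\psi(\delta/b_0)|\ge2|\log(b/b_0)|-C .$$
So the values of $b$ with $d_H\{\bG(b),\bG_0\}\le r$ lie in at most $Cr$ intervals of the form $[a,2a]$.

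Fix one such interval. On it, $\bm A(b)=\bG(a)^{-1/2}\bG(b)\bG(a)^{-1/2}$ has its spectrum in $[c,C]$, by \eqref{eq:compare}. Let $r_1<\dots<r_m$ be the distinct distances between sites, so that $m\le n^2/2$. Each entry of $\bm A(b)$ has the form $z_0+\sum_kz_kR(r_k/b)$, and its derivative is
$$(\nu+1)(\nu+2)\,b^{-\nu-3}\sum_{k=1}^mz_kr_k^2(b-r_k)_+^\nu .$$

We count zeros by the classical argument based on Rolle's theorem. For any real $\gamma$, a sum $\sum_{k\le j}a_k(b-r_k)^\gamma$ either vanishes identically on $(r_j,\infty)$ or has at most $j-1$ zeros there. Indeed, dividing by $(b-r_1)^\gamma$ and differentiating gives
$$\gamma(b-r_1)^{-\gamma-1}\sum_{k=2}^ja_k(r_k-r_1)(b-r_k)^{\gamma-1},$$
and the claim follows by induction on $j$.

Thus each entry of $\bm A(b)$ is piecewise monotone with at most $m^2+1\le n^4$ pieces. The entries are bounded by $C$, so their total variations on $[a,2a]$ add up to at most $Cn^6$. Also, $d_H\{\bm A(b),\bm A(b_*)\}\le C\|\bm A(b)-\bm A(b_*)\|$. We can therefore split $[a,2a]$ into $Cn^7$ intervals whose images have diameter at most $1/n$. In total we have used $Cn^7r\le(nr)^K$ sets.

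(b) Consider first a family of correlation matrices that is totally ordered by $\preceq$ after each member is multiplied by a scalar in $[c,C]$. If $\bG$ and $\bG_0$ both have unit diagonal, the extreme eigenvalues of $\bG_0^{-1}\bG$ lie on either side of $1$. They therefore belong to $[e^{-r},e^r]$ when $d_H(\bG,\bG_0)\le r$. On this ball, the log-determinants of the rescaled matrices range over an interval of length $Cnr$. For $\bm A\preceq\bm A_*$ we have $d_H(\bm A,\bm A_*)\le\log\det\bm A_*-\log\det\bm A$. Partitioning by the value of the log-determinant covers the ball by $Cn^2r$ sets of diameter at most $1/(3n)$.

For $u>0$, the Fourier transform of $b^{-d}\exp(-u\|\bm h\|^2/b^2)$ decreases in $b$ at every frequency. The term $u=0$ contributes $b^{-d}$ times a fixed positive semidefinite matrix. Hence $b^{-d}\bG(b)$ is decreasing for $\preceq$, and the previous paragraph applies. A similar monotonicity was used by \cite{Kaufman:2013}.

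(c) For smoothness $\mu$, the spectral density is $a(\mu)b^d(1+b^2\|\bm\omega\|^2)^{-\mu-d/2}$, with $a$ positive and continuous. Its logarithm is Lipschitz in $b$, uniformly in $\bm\omega$ and $\mu$. So there is a grid of $Cn$ ranges $b_i$ such that every $\bG(b,\mu)$ is within $1/(3n)$ of some $\bG(b_i,\mu)$. For each $i$, the matrix $\bG(b_i,\mu)/a(\mu)$ decreases in $\mu$. Applying the argument of (b) with radius $r+1$, we obtain a cover by $Cn^3r$ sets of diameter at most $1/n$. \hfill$\square$

\section*{Proof of Theorem \ref{thm:zero}}

By Proposition \ref{prop:complexity}(a), the family $\{\bG(b):b\in B\}$ has a complexity $K$ that depends only on $d$ and $\nu$. Since $d\le2\nu-3$, it can be chosen to depend only on $\nu$.

The right side of \eqref{eq:peel} tends to zero as $t\to\infty$, and its derivation did not use the existence of a maximizer. By \eqref{eq:dHD}, the set where $L\ge1$ is almost surely bounded for $d_H$. The lower bound on $d_H$ in the preceding proof shows that the corresponding values of $b$ are bounded above. The profile likelihood is continuous in $b$ and constant on $(0,\delta]$, so it attains its maximum on $B$.

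Theorem \ref{thm:general} now applies. Conclusion (i) holds for $\wh b$ itself by \eqref{eq:tv}, because $\wh b$ is a function of $\mathcal U$. \hfill$\square$

\section*{Proof of Theorem \ref{thm:lag}}

For an $n\times n$ matrix $\bm Q$, let $\|\bm Q\|_N=\|\bm Q\|+N^{-1/2}\|\bm Q\|_F$. Put
$$\bm A(b)=(b/b_0)^3\,\bG_0^{-1/2}\bG(b)\bG_0^{-1/2},\qquad b\in B.$$
By \eqref{eq:compare}, its spectrum lies in $[c,C]$.

\begin{lemma}\label{lem:reg}
Under (C2) or (C3), for all $b,b_*\in B$,
$$\|\bm A'(b)\|_N\le C,\qquad\|\bm A'(b)-\bm A'(b_*)\|_N\le C|b-b_*|^\alpha .$$
\end{lemma}
\begin{proof}
For an even function $k$ on $\R^d$, write $\bm Q_k=\bG_0^{-1/2}[k(\bm s_i-\bm s_j)]\bG_0^{-1/2}$. Then $\bm A'(b)=b_0^{-3}\bm Q_{k_b}$, where $k_b(\bm x)=\partial_b\{b^3R(\|\bm x\|/b)\}$.

Under (C2), we have $\bG_0\succeq c\,\bG(\varepsilon)=c\bm I$ and $n\le CN$. The function $k_b$ is bounded and Lipschitz in $b$, uniformly in $\bm x$. It vanishes for $\|\bm x\|\ge\max B$, and each site has a bounded number of sites within that distance. Both bounds follow.

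Now assume (C3). We first show that, for $k$ supported in the ball of radius $\max B$,
\begin{equation}\label{eq:transfer}
\|\bm Q_k\|_N\le C\|k\|_{H^{d+3}},
\end{equation}
where $H^{d+3}$ is the $L^2$ Sobolev space. The argument adapts a standard device from the theory of equivalent Gaussian measures \citep[see][]{Wang:2011}. Write $k(\bm x)=\int e^{i\bm\omega^\top\bm x}\check k(\bm\omega)\,d\bm\omega$, and let $f_0$ be the spectral density at range $b_0$. By the compact support, the derivatives of $k$ up to order $d+3$ have $L^1$ norm at most $C\|k\|_{H^{d+3}}$. So \eqref{eq:spec} gives $|\check k|\le C\|k\|_{H^{d+3}}f_0$, which bounds $\|\bm Q_k\|$.

For the Frobenius norm, take a partition of unity formed by the integer translates of a smooth compactly supported function. Let $\chi$ be the sum of the members whose support meets an occupied cube. Then $\chi=1$ at every site and $\|\chi\|_{H^{d+3}}^2\le CN$. The functions $\varphi_l(\bm\omega)=\sum_j(\bG_0^{-1/2})_{lj}e^{i\bm\omega^\top\bm s_j}$ are orthonormal in $L^2(f_0)$. Fourier inversion of $\chi(\bm x)k(\bm x-\bm y)$ gives
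$$(\bm Q_k)_{lm}=\iint\varphi_l(\bm\omega)\overline{\varphi_m(\bm\zeta)}\,\check\chi(\bm\omega-\bm\zeta)\check k(\bm\zeta)\,d\bm\omega\,d\bm\zeta .$$
By Bessel's inequality, \eqref{eq:spec}, and $1+\|\bm\omega\|\le(1+\|\bm\omega-\bm\zeta\|)(1+\|\bm\zeta\|)$,
$$\|\bm Q_k\|_F^2\le\iint\frac{|\check\chi(\bm\omega-\bm\zeta)|^2|\check k(\bm\zeta)|^2}{f_0(\bm\omega)f_0(\bm\zeta)}\,d\bm\omega\,d\bm\zeta\le C\|\chi\|_{H^{d+3}}^2\|k\|_{H^{d+3}}^2 .$$
This proves \eqref{eq:transfer}.

It remains to show that $b\mapsto k_b$ is bounded and $\alpha$-H\"older in $H^{d+3}$. Using a smooth cutoff, we treat a neighborhood of the origin separately. For $0\le t<1$ we have $R(t)=\sum_ja_jt^j$ with $a_1=0$. Thus, for $\|\bm x\|\le\frac12\min B$,
$$k_b(\bm x)=\sum_j(3-j)a_jb^{2-j}\|\bm x\|^j .$$
The terms $j=1$ and $j=3$ vanish. So $k_b$ is a smooth function of $(b,\bm x)$ plus $\|\bm x\|^5$ times another smooth function. The derivatives of $\|\bm x\|^5$ of order $d+3$ are $O(\|\bm x\|^{2-d})$, which is locally square integrable because $d\le3$. This part is therefore Lipschitz in $b$ with values in $H^{d+3}$.

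Away from the origin, $k_b(\bm x)$ is $(b-\|\bm x\|)_+^\nu$ times a smooth function of $(b,\bm x)$. Its derivatives in $\bm x$ of order at most $d+3$ are sums of smooth multiples of $(b-\|\bm x\|)_+^\gamma$, with $\gamma\ge\nu-d-3>\alpha-1/2$. For such $\gamma$, the function $u_+^\gamma$ is locally square integrable, and on bounded intervals
$$\int|(u+\beta)_+^\gamma-u_+^\gamma|^2\,du\le C|\beta|^{2\alpha}.$$
This is seen by integrating directly over $|u|\le2|\beta|$ and using the mean value theorem elsewhere. Polar coordinates complete the proof.
\end{proof}

\noindent{\bf Proof of (i).} Let $\bm P=\bm A^{-1}$, $q=\Tr\bm P/n$, and $\bm G=\bm P/q-\bm I$. Then $\Tr\bm G(b)=0$, $\bm G(b_0)=\bm 0$, and $\bm I+\bm G$ has its spectrum in $[c,C]$. Since $\bm P'=-\bm P\bm A'\bm P$, the bounds of Lemma \ref{lem:reg} hold for $\bm P'$. We also have $|\Tr\bm Q|/n\le(N/n)^{1/2}\|\bm Q\|_N$ for every $\bm Q$, and $\|\bm P\|_N\le C(n/N)^{1/2}$. Hence $\bm G'=\bm P'/q-q'\bm P/q^2$ satisfies
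\begin{equation}\label{eq:Greg}
\|\bm G'(b)\|_N\le C,\qquad\|\bm G'(b)-\bm G'(b_*)\|_N\le C|b-b_*|^\alpha .
\end{equation}
The matrix $-\bm G'(b_0)$ is the traceless part of $\bm A'(b_0)$, so $J_n=\|\bm G'(b_0)\|_F^2\le CN$.

By (C1), we can select greedily at least $cN$ pairs of sites such that the $k$th pair has length $r_k\le(1-\varepsilon)b_0$ and different pairs are more than $b_0$ apart. If the $k$th pair is $\bm s_i,\bm s_j$, let $\bm u_k^\pm$ be the unit vectors in the directions $\bG_0^{1/2}(\bm e_i\pm\bm e_j)$. Together these vectors form an orthonormal system. The quadratic form of $(\bm I+\bm G)^{-1}=q\bm A$ takes values $a_k^\pm\in[c,C]$ at $\bm u_k^\pm$, and
$$\log(a_k^+/a_k^-)=\psi(r_k/b)-\psi(r_k/b_0).$$
By \eqref{eq:Rprime}, $-t\psi'(t)$ is nonnegative everywhere and at least $c$ on $(0,1-\varepsilon/2]$. Hence $|a_k^+-a_k^-|\ge c|b-b_0|$ for $b\in B$. Summing $(a_k^\pm-1)^2$ over $k$ and both signs, we obtain
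\begin{equation}\label{eq:ident}
\|\bm G(b)\|_F^2\ge c\|\{\bm I+\bm G(b)\}^{-1}-\bm I\|_F^2\ge cN(b-b_0)^2 .
\end{equation}
Letting $b\to b_0$ gives $J_n\ge cN$.

\medskip
\noindent{\bf Proof of (ii).} We may assume that $N$ is large. We first treat $\wh b$. Put $t=\log N$, $\beta=b-b_0$, and $\bm V(b)=\bm E^\top\bm G(b)\bm E$.

For each $k\ge0$, divide $B$ into $2^k$ equal intervals. Apply \eqref{eq:hw} with $x=k+t$ to the increment of $\bm V'$ over each of them. By \eqref{eq:Greg}, all these increments are at most $C2^{-k\alpha}\{\sqrt{N(k+t)}+k+t\}$ in norm, except on an event of probability $C\sum_k2^ke^{-k-t}\le C/N$. Since $\bm V'$ is continuous, we can sum these bounds along the dyadic approximations of $b$ and $b_0$, starting from the level at which $2^{-k}$ is of order $\max(|\beta|,1/N)$. We also apply \eqref{eq:hw} to $\bm V'(b_0)$ and $\bm S$. With probability at least $1-C/N$ we then have, for all $b\in B$,
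\begin{equation}\label{eq:good}
\begin{gathered}
\|\bm V'(b)-\bm V'(b_0)\|\le C\sqrt{Nt}\,\max(|\beta|,1/N)^\alpha,\\
\|\bm V'(b)\|\le C\sqrt{Nt},\qquad\|\bm V(b)\|\le C\sqrt{Nt}\,|\beta|,\qquad\|\bm S-n\bm I\|\le C\sqrt{nt}.
\end{gathered}
\end{equation}
We work on this event. The profile log-likelihood ratio is
$$\ell(b)=\log\det(\bm I+\bm G)-\frac n2\log\det(\bm I+\bm S^{-1}\bm V).$$
Because $\Tr\bm G=0$ and $\|\bm G\|\le C$, the first term is at most $-c\|\bm G\|_F^2$. By \eqref{eq:ident} and \eqref{eq:good}, $\ell(b)\le-cN\beta^2+C\sqrt{Nt}\,|\beta|$. Since $\ell(\wh b)\ge0$, we get $|\wh b-b_0|\le C\sqrt{t/N}$. In particular $\wh b$ is interior, so it is a zero of
$$\ell'(b)=\Tr\{(\bm I+\bm G)^{-1}\bm G'\}-\frac n2\Tr\{(\bm S+\bm V)^{-1}\bm V'\}.$$
Write $(\bm I+\bm G)^{-1}=\bm I-\bm G+\bm G^2(\bm I+\bm G)^{-1}$. By \eqref{eq:Greg} and $\Tr\bm G'=0$, the first term is $-J_n\beta+O(N|\beta|^{1+\alpha})$. In the second term, $n(\bm S+\bm V)^{-1}=\bm I+O(\sqrt{t/n})$. Using \eqref{eq:good} at $b=\wh b$ and dividing by $\sqrt{J_n}$, we find
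$$\sqrt{J_n}\,(\wh b-b_0)=-\frac{\Tr\bm V'(b_0)}{2\sqrt{J_n}}+O(N^{-\alpha/2}\log N).$$
After diagonalizing $\bm G'(b_0)$, the leading term is a weighted sum of independent centered $\chi^2_2$ variables. It has variance one, and its weights are at most $\|\bm G'(b_0)\|/\sqrt{J_n}\le C/\sqrt N$ in absolute value. The Berry--Esseen theorem yields
\begin{equation}\label{eq:range}
d_K\{\sqrt{J_n}\,(\wh b-b_0)\}\le CN^{-\alpha/2}\log N .
\end{equation}

We now combine $\wh b$ with $\wh\eta$. The case $\bm h=\bm 0$ follows from Theorem \ref{thm:zero}, so let $\bm h\ne\bm 0$ and extend $w$ by zero to $b\le0$. By Theorem \ref{thm:zero}(i), we may treat $\wh\eta$ and $\wh b$ as independent, at a cost of $2\epsilon_n$. Since $w$ is monotone, every section of a set $\{(y,b):yw(b)\le z\}$ is a half-line, the whole line, or empty. By Theorem \ref{thm:zero}(ii) and \eqref{eq:range}, we may thus replace $\wh\eta$ and $\wh b$, one at a time, by $\eta+v_n(\bm 0)^{1/2}\xi_1$ and $b_0+J_n^{-1/2}\xi_2$, where $\bm\xi\sim\mathcal N(\bm 0,\bm I_2)$. Since $n\ge N$, the distribution function of $T_n(\bm h)$ changes by at most $CN^{-\alpha/2}\log N$. Call the resulting variable $T$.

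Let $\varrho=b_0-\|\bm h\|$ and $\kappa=1/(\varrho\sqrt{J_n})$. By \eqref{eq:Rprime},
$$w'(b)=(\nu+1)(\nu+2)\|\bm h\|^2b^{-\nu-3}(b-\|\bm h\|)_+^\nu .$$
For $|b-b_0|\le\varrho/2$, this gives $w'(b)\le Cw(b_0)/\varrho$ and $|w''(b)|\le Cw'(b_0)/\varrho$. By Taylor's formula and \eqref{eq:var}, there is a unit vector $\bm a$ such that
$$|T-\bm a^\top\bm\xi|\le C\kappa\|\bm\xi\|^2\qquad\text{whenever }\|\bm\xi\|\le1/(2\kappa).$$
The event $\|\bm\xi\|>1/(2\kappa)$ has probability at most $C\kappa$. Outside it, the events $\{T\le x\}$ and $\{\bm a^\top\bm\xi\le x\}$ can differ only if $|\bm a^\top\bm\xi-x|\le C\kappa\|\bm\xi\|^2$. In the annulus $j\le\|\bm\xi\|<j+1$, this confines $\bm\xi$ to a strip of width $C\kappa(j+1)^2$, and so has probability at most $C\kappa(j+1)^3e^{-j^2/2}$. Summing over $j$ gives $d_K(T)\le C\kappa$. Together with (i), this proves (ii).

\medskip
\noindent{\bf Proof of (iii).} Sufficiency follows from (ii). For necessity we may assume $\eta>0$, after changing the sign of $Y$. By Theorem \ref{thm:zero}, $\wh\eta>0$ with probability tending to one. On that event $\wh\rho^c(\bm h_n)\ge0$, and \eqref{eq:var} gives
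$$T_n(\bm h_n)\ge-\sqrt{J_n}\,\frac{w(b_0)}{w'(b_0)}\ge-C(b_0-\|\bm h_n\|)\sqrt N .$$
If the right side stays bounded along a subsequence, then $T_n(\bm h_n)$ cannot converge to $\mathcal N(0,1)$.

\medskip
\noindent{\bf Proof of (iv).} We use Le Cam's two-point method. Compare $(\bS,b_0)$ with $((b/b_0)^3\bS,b)$, where $b=b_0+c_1/\sqrt N$. By Lemma \ref{lem:reg}, the Kullback--Leibler divergence between the two laws of $\bm Z$ is at most $C\|\bm A(b)-\bm I\|_F^2\le Cc_1^2$. For small $c_1$, Pinsker's inequality bounds their total variation distance by $1/2$. The two values of the SCCC differ by $|\eta|\{w(b)-w(b_0)\}\ge2c'/\sqrt N$. The events that an estimator is at distance less than $c'/\sqrt N$ from each of these values are disjoint. One of them therefore has probability at most $3/4$ under the corresponding law. \hfill$\square$

\begin{thebibliography}{99}

\bibitem[Bachoc(2014)]{Bachoc:2014}
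Bachoc, F., 2014. Asymptotic analysis of the role of spatial sampling for covariance parameter estimation of Gaussian processes. Journal of Multivariate Analysis 125, 1--35.

\bibitem[Bevilacqua et~al.(2019)]{Bevilacqua:2019}
Bevilacqua, M., Faouzi, T., Furrer, R., Porcu, E., 2019. Estimation and prediction using generalized Wendland covariance functions under fixed domain asymptotics. Annals of Statistics 47, 828--856.

\bibitem[Bevilacqua et~al.(2015)]{Bevilacqua:2015}
Bevilacqua, M., Vallejos, R., Velandia, D., 2015. Assessing the significance of the correlation between the components of a bivariate Gaussian random field. Environmetrics 26, 545--556.

\bibitem[Cacoullos(1965)]{Cacoullos:1965}
Cacoullos, T., 1965. A relation between $t$ and $F$-distributions. Journal of the American Statistical Association 60, 528--531.

\bibitem[Castruccio(2026)]{Castruccio:2026}
Castruccio, S., 2026. Efficient estimation for Gaussian fields under infill asymptotics: a unified theory. arXiv:2612.19977.

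\bibitem[Chernih and Hubbert(2014)]{Chernih:2014}
Chernih, A., Hubbert, S., 2014. Closed form representations and properties of the generalised Wendland functions. Journal of Approximation Theory 177, 17--33.

\bibitem[Chu(2023)]{Chu:2023}
Chu, T., 2023. Mixed domain asymptotics for geostatistical processes. Statistica Sinica 33, 551--572.

\bibitem[Furrer and Hediger(2023)]{Furrer:2023}
Furrer, R., Hediger, M., 2023. Asymptotic analysis of ML-covariance parameter estimators based on covariance approximations. Electronic Journal of Statistics 17, 3050--3102.

\bibitem[Hoff(2016)]{Hoff:2016}
Hoff, P.D., 2016. Limitations on detecting row covariance in the presence of column covariance. Journal of Multivariate Analysis 152, 249--258.

\bibitem[Kaufman and Shaby(2013)]{Kaufman:2013}
Kaufman, C.G., Shaby, B.A., 2013. The role of the range parameter for estimation and prediction in geostatistics. Biometrika 100, 473--484.

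\bibitem[Le~Cam(1973)]{LeCam:1973}
Le Cam, L., 1973. Convergence of estimates under dimensionality restrictions. Annals of Statistics 1, 38--53.

\bibitem[Lin(1989)]{Lin:1989}
Lin, L.I., 1989. A concordance correlation coefficient to evaluate reproducibility. Biometrics 45, 255--268.

\bibitem[Mardia and Marshall(1984)]{Mardia:1984}
Mardia, K.V., Marshall, R.J., 1984. Maximum likelihood estimation of models for residual covariance in spatial regression. Biometrika 71, 135--146.

\bibitem[McCullagh(2008)]{McCullagh:2008}
McCullagh, P., 2008. Marginal likelihood for parallel series. Bernoulli 14, 593--603.

\bibitem[Muirhead(1982)]{Muirhead:1982}
Muirhead, R.J., 1982. Aspects of Multivariate Statistical Theory. Wiley, New York.

\bibitem[Rudelson and Vershynin(2013)]{Rudelson:2013}
Rudelson, M., Vershynin, R., 2013. Hanson--Wright inequality and sub-gaussian concentration. Electronic Communications in Probability 18 (82), 1--9.

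\bibitem[Vallejos(2026)]{Vallejos:2026}
Vallejos, R., 2026. Agreement coefficients for continuous variables: A review. arXiv:2604.22965.

\bibitem[Vallejos et~al.(2020)]{Vallejos:2020}
Vallejos, R., P\'erez, J., Ellison, A.M., Richardson, A.D., 2020. A spatial concordance correlation coefficient with an application to image analysis. Spatial Statistics 40, 100405. arXiv:1905.05016.

\bibitem[Velandia et~al.(2017)]{Velandia:2017}
Velandia, D., Bachoc, F., Bevilacqua, M., Gendre, X., Loubes, J.-M., 2017. Maximum likelihood estimation for a bivariate Gaussian process under fixed domain asymptotics. Electronic Journal of Statistics 11, 2978--3007.

\bibitem[Wang and Loh(2011)]{Wang:2011}
Wang, D., Loh, W.-L., 2011. On fixed-domain asymptotics and covariance tapering in Gaussian random field models. Electronic Journal of Statistics 5, 238--269.

\bibitem[Wong and Shen(1995)]{Wong:1995}
Wong, W.H., Shen, X., 1995. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. Annals of Statistics 23, 339--362.

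\bibitem[Zastavnyi(2006)]{Zastavnyi:2006}
Zastavnyi, V.P., 2006. On some properties of Buhmann functions. Ukrainian Mathematical Journal 58, 1184--1208.

\end{thebibliography}

\end{document}
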